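# The Round–Communication Trade-off of Single-Source SimRank

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-source SimRank query asks for the similarity between one node and all other nodes of a graph, within additive error $\epsilon$. Distributed algorithms for this query aim to use few rounds and little communication. We determine the trade-off between the two, up to polylogarithmic factors, when the edges of an $n$-node directed graph are split adversarially among machines that talk to a coordinator. For a constant decay factor $c$, every error $n^{-3}\le\epsilon\le c/3$ and every number of rounds $p$, the optimal worst-case number of bits per machine is

$$\tilde\Theta\Big(\min\big\{n^2,\ n\,\epsilon^{-2/p}+n^{3/4}\epsilon^{-1/2}\big\}\Big).$$

For $p\le\log n$, this is also the optimal space of a $p$-pass streaming algorithm. The lower bounds are unconditional and hold for randomized algorithms. In particular, the $n/\epsilon^2$ cost of Monte Carlo sampling is optimal for one round whenever it is below $n^2$, and a second round reduces it to $n/\epsilon$. In the same range of $\epsilon$, our estimator also gives a sequential algorithm with running time $\tilde O(m+m^{3/4}\epsilon^{-1/2})$ on graphs with $m\ge n$ edges.

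## 1 Introduction

SimRank [1] measures the similarity of two nodes of a directed graph through the similarity of their in-neighbors. Let $\mathcal I(u)$ be the set of in-neighbors of $u$, and let $c\in(0,1)$ be a constant. The scores are defined by $S(u,u)=1$ and

$$S(u,v)=\frac{c}{|\mathcal I(u)|\,|\mathcal I(v)|}\sum_{u'\in\mathcal I(u)}\sum_{v'\in\mathcal I(v)}S(u',v')\qquad(u\ne v).\tag{1}$$

The right-hand side is $0$ if either set is empty.

### 1.1 Distributed SimRank Computation

Given a source $s$, a *single-source query* asks for every score $S(s,v)$ within additive error $\epsilon$. There are two main approaches. Monte Carlo methods [2] sample $\tilde O(1/\epsilon^2)$ walks from every node and count meetings. Linearization methods [3] express the scores through walk probabilities and a diagonal correction, which must itself be estimated. The distributed systems CloudWalker [4] and DISK [5] take the second approach. So does ExactSim [6], which runs in sequential time $\tilde O(m+1/\epsilon^2)$.

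Luo and Zhu [7] studied the query in the Massively Parallel Computation (MPC) model. Their algorithm takes $O(\log^2\log n)$ rounds, with strongly sublinear space per machine and total space $\tilde O(m+n^{1+o(1)}+n/\epsilon^2)$. It accepts errors down to about $3/n$. At that precision, however, its walks are much larger than the graph. They also point out that rounds and space trade off against each other.

These results leave open how much data has to move. We know of no published tight bound on the communication of a single-source query. The closest lower bounds concern graph streams. Guruswami and Onak [8] show that reachability in $p$ passes needs space $n^{1+\Omega(1/p)}/p^{O(1)}$. Chen et al. [9] show that sampling a directed walk of length $\ell$ in a constant number $p$ of passes needs space $\tilde\Omega(n\ell^{1/p})$, and that this is tight for $p=2$.

**Open Problem.** *For a given error $\epsilon$ and a given number of rounds $p$, how many bits must a machine communicate to answer a single-source SimRank query?*

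| Method | Rounds | Bits per machine |
|---|---|---|
| Send the whole graph | $1$ | $O(n^2)$ |
| Monte Carlo [2] | $1$ | $\tilde O(n/\epsilon^2)$ |
| ExactSim [6], one walk step per round | $O(\log(1/\epsilon))$ | $\tilde O(n+1/\epsilon^2)$ |
| **This paper** | any $p$ | $\tilde\Theta(\min\{n^2,\ n\epsilon^{-2/p}+n^{3/4}\epsilon^{-1/2}\})$ |

*Table 1: Costs in the model of Section 2.1. The translations of [2] and [6] to this model are ours.*

### 1.2 Main Results

The *cost* of a protocol is the largest number of bits that one machine exchanges with the coordinator. Throughout, $c$ is fixed, and $\tilde O,\tilde\Omega$ hide factors polylogarithmic in $n$. Define

$$B(n,\epsilon,p)=\min\big\{n^2,\ n\epsilon^{-2/p}+n^{3/4}\epsilon^{-1/2}\big\}.$$

**Theorem 1.** *Let $n^{-3}\le\epsilon\le c/3$ and $p\ge1$. Consider single-source queries on directed $n$-node graphs whose edges are split arbitrarily among $M\ge2$ machines.*

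1. *There is a $p$-round protocol of cost $\tilde O(B(n,\epsilon,p))$ that is correct with high probability.*
2. *Every $p$-round protocol that is correct with probability at least $2/3$ on every input has cost $\tilde\Omega(B(n,\epsilon,p))$. This holds even if the in-edges of each node are stored together.*
3. *For $p\le\log n$, both statements hold for the space of $p$-pass streaming algorithms with adversarial edge order.*

We note three consequences.

- For $p\le4$, the optimal cost is $\tilde\Theta(\min\{n^2,n\epsilon^{-2/p}\})$.
- At $\epsilon=3/n$, the optimal costs for $p=2,\dots,8$ are $n^2,\ n^{5/3},\ n^{3/2},\ n^{7/5},\ n^{4/3},\ n^{9/7},\ n^{5/4}$, up to polylogarithmic factors. Further rounds do not lower the exponent.
- For $\epsilon=n^{-\gamma}$ with constant $\gamma>0$, cost $\tilde O(n)$ is possible exactly when $\gamma\le1/2$. It then takes $\Theta(\log n/\log\log n)$ rounds.

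The estimator behind the second term of $B$ also improves the worst-case time bound of ExactSim.

**Theorem 2.** *Let $n^{-3}\le\epsilon\le c/3$. On a directed graph with $m\ge n$ edges, a single-source query can be answered with high probability in sequential time $\tilde O(m+m^{3/4}\epsilon^{-1/2})$.*

We always have $m^{3/4}\epsilon^{-1/2}\le m+\epsilon^{-2}$. For $m=O(n)$ and $\epsilon=1/n$, the bound drops from $\tilde O(n^2)$ to $\tilde O(n^{5/4})$.

**Earlier techniques.** The upper bound uses several known ideas:

- sampling to correct an exactly computed residual, which is Halton's sequential Monte Carlo [10] (see also [11, 12]);
- estimating the diagonal correction more accurately at nodes that the source visits more often [6, 13];
- Count-Min sketches [14] and bidirectional estimation of walk probabilities [15];
- growing the sampling budgets of walks in stages [16].

The round lower bound follows the conditioning scheme of Nisan and Wigderson [17] for pointer chasing, with a vector in place of the pointer. It uses Talagrand's inequality [18], which Sherstov [19] applied to the Gap-Hamming problem. The other lower bound is a reduction from that problem [20].

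## 2 Preliminaries

| Notation | Description |
|---|---|
| $V,\ n,\ m$ | Node set, number of nodes, number of edges |
| $P$ | Transition matrix of the walk along in-neighbors |
| $L$ | Truncation length $\lceil\log_{1/c}(2/\epsilon)\rceil=O(\log n)$ |
| $\pi_t$ | Column vector with $\pi_t(v)=P^t(s,v)$ |
| $w(v)$ | $\max_{t\le L}\pi_t(v)$; note that $\sum_v w(v)\le L+1$ |
| $A_a$ | $P^a\circ P^a$, where $\circ$ is the entrywise product |
| $R,\ \theta$ | Budget per node, and $\theta=R^{-1/2}$ |

*Table 2: Frequently used notation.*

"With high probability" (w.h.p.) means with probability at least $1-n^{-C}$, for a constant $C$ of our choice. We take union bounds over polynomially many such events without comment. A norm without a subscript is Euclidean.

### 2.1 Distributed Computation Model

**Rounds.** Each edge of a simple directed graph is stored on one of $M$ machines. Everyone knows $V$, $s$ and $\epsilon$. In one round, a coordinator sends a message to each machine, and each machine replies. Messages are self-delimiting, and local computation is free. After $p$ rounds the coordinator outputs the estimates. The cost counts all rounds and is taken in the worst case. The lower bounds allow shared randomness.

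**Streams.** A streaming algorithm reads the edges $p$ times in a fixed adversarial order. It computes its output from its final memory state.

Our protocols access the graph only through the following operations.

**Lemma 1.** *One round, or one pass, can provide all of the following:*

- *all in-degrees;*
- *$k_v$ independent uniform in-neighbors of each node $v$, for given numbers $k_v$;*
- *the sum over all edges of each function in a given list.*

*The cost, or space, is near-linear in $n$ plus the size of the requests and the answers.*

*Proof.* Each machine returns its local degrees, $k_v$ local samples for each $v$, and its partial sums. For each sample, the coordinator selects a machine with probability proportional to its local degree. In a stream, use counters and reservoir sampling. ∎

Once the degrees are known, edge sums provide $Px$ and $x^\top P$ for a given vector $x$. They also provide selected entries of $PQ$ for a matrix $Q$ with a given short description.

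### 2.2 Approximate SimRank Computation

Let $P(u,v)=1/|\mathcal I(u)|$ for $v\in\mathcal I(u)$, and $P(u,v)=0$ otherwise. A walk dies when it tries to leave a node with no in-neighbor. Then $S(u,v)=\mathbb E[c^\tau]$, where $\tau$ is the first meeting time of independent walks from $u$ and $v$ [1].

Define $d(k)=1-c(PSP^\top)(k,k)$. Equation (1) becomes $S=cPSP^\top+\operatorname{diag}(d)$, which gives the linearization [3]

$$S(s,v)=\sum_{t\ge0}c^t\sum_kP^t(s,k)P^t(v,k)\,d(k).\tag{2}$$

The algorithm uses a truncated version. Put $S_{L+1}=0$. For $t=L,\dots,0$, let

$$S_t=cPS_{t+1}P^\top+\operatorname{diag}(d_t),$$

where $d_t$ is chosen to make the diagonal of $S_t$ equal to $1$. Each step shrinks the entrywise distance to $S$ by a factor $c$, so $S_0$ is within $\epsilon/2$ of $S$. Unrolling the recursion and reading the diagonal gives

$$d_t=\mathbf 1-\sum_{a=1}^{L-t}c^aA_a\,d_{t+a}.\tag{3}$$

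A *layered vector* is a tuple $z=(z_0,\dots,z_L)$ of vectors in $\mathbb R^V$. Define $(\mathbf Pz)_t=Pz_{t+1}$, with $z_{L+1}=0$, and let $\mathbf G=(I-\mathbf P)^{-1}$. Then

$$(\mathbf Gz)_t=\sum_{a=0}^{L-t}P^az_{t+a}.$$

The entries of $\mathbf G$ lie in $[0,1]$, and its row sums are at most $L+1$. Since $\pi_{t+a}=(P^a)^\top\pi_t$, the layered vector

$$b_t=c^t\,\pi_t\circ d_t\qquad\text{satisfies}\qquad(\mathbf Gb)_t=c^tS_t\pi_t.\tag{4}$$

Layer $0$ of $\mathbf Gb$ is $S_0(\cdot,s)$. It therefore suffices to compute $\mathbf Gb$ within $\epsilon/2$.

## 3 Warm-Up: Walk Probabilities in $p$ Rounds

In Sections 3–5 we assume $p\le\log n$, and $R$ is an integer with $1\le R\le n$. We first show that, with $\tilde O(R)$ samples per node, each round improves the accuracy of walk probabilities by a factor $\theta$.

**Lemma 2.** *From $\tilde O(R)$ samples per node, the coordinator can build a random matrix $\hat{\mathbf G}$ with the following property. For each fixed $z$, the matrix $\mathbf E=I-\hat{\mathbf G}(I-\mathbf P)$ satisfies $\|\mathbf Ez\|_\infty\le\frac\theta2\|z\|_\infty$ w.h.p.*

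*Proof.* As in [2], choose one random in-neighbor for each node and each layer. This gives a $0/1$ matrix $\tilde{\mathbf P}$ with mean $\mathbf P$. The layers are independent, so $(I-\tilde{\mathbf P})^{-1}$ has mean $\mathbf G$. Its row sums are at most $L+1$.

Let $\hat{\mathbf G}$ be the average of $\Theta(L^2R\log n)$ independent copies. Each coordinate of $\mathbf Ez=(\mathbf G-\hat{\mathbf G})(I-\mathbf P)z$ is the deviation from its mean of an average of independent variables bounded by $2(L+1)\|z\|_\infty$. Hoeffding's inequality gives the claim. ∎

We call $\hat{\mathbf G}$ an *approximate inverse*. Round 1 can supply $p$ independent approximate inverses $\hat{\mathbf G}_1,\dots,\hat{\mathbf G}_p$ at cost $\tilde O(nR)$.

**Lemma 3.** *After $q$ rounds, where $1\le q\le p$, the coordinator can know the following within entrywise error $\theta^q$, w.h.p.:*

- *(a) the vectors $P^ax$ for all $a\le L$, where $x\in[0,1]^V$ is fixed;*
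- *(b) the rows $P^a(i,\cdot)$ for all $a\le L$, where $i$ is any node chosen by the end of round 1.*

*Each choice of $x$ or $i$ costs $\tilde O(n)$ in addition to the shared approximate inverses.*

*Proof.* (a) Let $f$ have $x$ in layer $L$ and zeros elsewhere, so that $(\mathbf Gf)_t=P^{L-t}x$. Start from $z^{(0)}=0$ and set

$$z^{(j)}=z^{(j-1)}+\hat{\mathbf G}_j\big(f-(I-\mathbf P)z^{(j-1)}\big).$$

Step $1$ needs no product with $\mathbf P$. Step $j\ge2$ needs one product, which is obtained in round $j$. We have $\mathbf Gf-z^{(q)}=\mathbf E_q\cdots\mathbf E_1\mathbf Gf$, and Lemma 2 bounds this by $(\theta/2)^q$.

(b) Let $e$ be the indicator of node $i$ in layer $0$. The row $e^\top\mathbf G$ lists all the required probabilities. Start from $y_0=0$ and set

$$r_j^\top=e^\top-y_j^\top(I-\mathbf P),\qquad y_j^\top=y_{j-1}^\top+r_{j-1}^\top\hat{\mathbf G}_j.$$

The timing is as in (a). Since $r_j^\top=r_{j-1}^\top\mathbf E_j$, the error is

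$$e^\top\mathbf G-y_q^\top=r_q^\top\mathbf G=e^\top\mathbf E_1\cdots\mathbf E_q\mathbf G.$$

Apply Lemma 2 to each column of $\mathbf G$, taking the factors from right to left. W.h.p. all entries of $\mathbf E_1\cdots\mathbf E_q\mathbf G$ are at most $(\theta/2)^q$ in absolute value. This covers every $i$ at once. ∎

**Precision.** These recurrences amplify values and rounding errors by at most $n^{O(1)}(2L+3)^p$. With $O(\log^2n)$ bits per number, the effect of rounding is below $n^{-C}\theta^p$, which the factor $1/2$ in Lemma 2 absorbs. At this precision, rounding in the later sections changes only the constants in their error bounds. We omit it from now on.

## 4 A $p$-Round Algorithm with Optimal Communication

Lemma 3 does not yet compute SimRank, for two reasons. First, (3) involves the entrywise squares $A_a$, and we cannot afford all $n$ rows of $P^a$. Second, computing $b$ and then applying $\mathbf G$ would double the number of rounds and change the exponent $2/p$.

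### 4.1 A Weighted View of the Diagonal Correction

An error in (3) has a simple meaning: it changes the self-similarity of a node from $1$ to $1+\xi$. Its effect on the query is therefore controlled by how often the walk from $s$ visits that node. The next lemma makes this precise and is proved in Appendix A.1.

**Lemma 4.** *Suppose that, for $t_0\le t\le L$,*

$$\hat d_t=\mathbf 1+\xi_t-\sum_{a=1}^{L-t}c^aA_a\hat d_{t+a},\qquad\|\xi_t\|_\infty\le1.$$

*Then $\|\hat d_t\|_\infty\le4$ for these $t$. Suppose further that $t_0=0$ and that $w(i)|\xi_t(i)|\le\delta$ for all $i$ and $t$. Then the layered vector $b'_t=c^t\pi_t\circ\hat d_t$ satisfies $\|\mathbf G(b'-b)\|_\infty\le\delta/(1-c)$.*

### 4.2 Overview of Main Algorithmic Steps

The target accuracy after $q$ rounds is

$$\delta_q=\theta^q+\theta^4/\sqrt n.$$

For each $q$ we compute an approximation $b^{(q)}$ of $b$ with this accuracy, up to a polylogarithmic factor. One refinement follows these improving right-hand sides as they arrive, so the two phases share their rounds.

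> **Algorithm 1: Overall algorithm**
>
> 1. In round 1, sample approximate inverses $\hat{\mathbf G}_1,\dots,\hat{\mathbf G}_p$ that are used only in step 3. Set $z^{(0)}=0$.
> 2. In parallel for $q=1,\dots,p$, use rounds $1,\dots,q$ to compute $b^{(q)}$ (Lemma 8).
> 3. For $q=1,\dots,p$, obtain $\mathbf Pz^{(q-1)}$ in round $q$. After that round, set
> $$z^{(q)}=z^{(q-1)}+\hat{\mathbf G}_q\big(b^{(q)}-(I-\mathbf P)z^{(q-1)}\big).$$
> 4. Output layer $0$ of $z^{(p)}$.

Step 2 divides the nodes into two classes. There are $\tilde O(R)$ *heavy* nodes, which the source visits often, and we compute their rows by Lemma 3(b). For the *light* nodes we use a coarse table of walk probabilities and sample only its error.

## 5 Detailed Operations

Each procedure below aborts if a request would exceed its $\tilde O(nR)$ budget. The cost bounds thus hold in the worst case.

### 5.1 Building Coarse Tables

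**Lemma 5.** *Let $k\in\{1,2\}$. In $k$ rounds and at cost $\tilde O(nR)$, the coordinator obtains an $\tilde O(nR)$-bit description of nonnegative matrices $Q_0=I,Q_1,\dots,Q_L$. W.h.p., $0\le P^a-Q_a\le3\theta^k$ entrywise for every $a$.*

*Proof.* Take $O(\log n)$ independent random maps from $V$ to $2R$ buckets. Apply Lemma 3(a) to the indicator vector of each bucket.

Fix $a,i,j$. The mass of $P^a(i,\cdot)$ on the bucket of $j$ is at least $P^a(i,j)$. By Markov's inequality, it exceeds this value by at most $1/R$ with probability at least $1/2$. Let $\tilde Q_a(i,j)$ be the smallest estimate of this mass over all maps. W.h.p.,

$$P^a(i,j)-\theta^k\le\tilde Q_a(i,j)\le P^a(i,j)+2\theta^k.$$

Set $Q_a=\max\{\tilde Q_a-2\theta^k,0\}$ for $a\ge1$. ∎

We will also use a simple bound. If a row $\rho\ge0$ satisfies $0\le P^a(i,\cdot)-\rho\le r$, then

$$0\le\sum_j\big(P^a(i,j)^2-\rho(j)^2\big)\le2r,\tag{5}$$

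and every summand is nonnegative.

### 5.2 Bounding Visit Probabilities

To simulate many independent walks, the coordinator needs to know where to request samples. Let $T_k=\min\{R^k,nR\}$.

**Lemma 6.** *In $k\le p$ rounds and at cost $\tilde O(nR)$, the coordinator obtains numbers $\beta_k(t,v)$ for $t\le2L$ and $v\in V$. W.h.p.,*

$$\pi_t(v)+1/T_k\le\beta_k(t,v)\le3\big(\pi_t(v)+1/T_k\big).$$

*Proof.* For $k=0$, take $\beta_0=2$. For $k\ge1$, consider $N=\Theta(T_k\log n)$ independent walks from $s$. By Chernoff bounds, their empirical frequencies $\hat\pi_t$ satisfy w.h.p.

$$|\hat\pi_t(v)-\pi_t(v)|\le\tfrac12\big(\pi_t(v)+1/T_k\big).$$

On this event, $\beta_k(t,v)=2(\hat\pi_t(v)+1/T_k)$ has the required property. Moreover, at most $2N\beta_{k-1}(t,v)$ of the walks are at $v$ at time $t$.

In round $k$, request a list of $\lceil2N\beta_{k-1}(t,v)\rceil$ in-neighbors of $v$ for each pair $(t,v)$. Generate the walks by consuming these lists. With infinite lists the walks would be exactly independent, and on the event above they use only the requested entries. The lists have total length

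$$O\big(L(N+Nn/T_{k-1}+n)\big)=\tilde O(nR).\qquad∎$$

### 5.3 Estimating Collision Probabilities

**Lemma 7.** *There is $\Lambda=O(\log^{3/2}n)$ with the following property. For $1\le q\le p$, a $q$-round protocol of cost $\tilde O(nR)$ gives the coordinator linear maps $\hat A_1,\dots,\hat A_L$. For each fixed $x$ with $\|x\|_\infty\le1$, w.h.p. for all $a$ and $i$,*

$$|(\hat A_ax-A_ax)_i|\le\Lambda\theta,\qquad w(i)\,|(\hat A_ax-A_ax)_i|\le\Lambda\delta_q.$$

*Proof.* After round 1, call $i$ heavy if $\max_{t\le L}\beta_1(t,i)>6/R$, and light otherwise. A heavy node has $w(i)>1/R$, so there are at most $(L+1)R$ heavy nodes. A light node has $w(i)\le6\theta^2$.

**Case 1: $i$ is heavy.** Apply Lemma 3(b), subtract $\theta^q$ from each entry, and take positive parts. This gives a row $\rho\ge0$ with $0\le P^a(i,\cdot)-\rho\le2\theta^q$. Set $(\hat A_ax)_i=\sum_j\rho(j)^2x(j)$. By (5), the error is at most $4\theta^q$.

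**Case 2: $i$ is light and $q\le3$.** Use Lemma 5 with $k=1$, and set $(\hat A_ax)_i=\sum_jQ_a(i,j)^2x(j)$. The error is at most $6\theta$. After multiplication by $w(i)$ it is at most $36\theta^3\le36\theta^q$.

**Case 3: $i$ is light and $q\ge4$.** Use Lemma 5 with $k=2$. Let $T=T_{q-3}$ and $\beta=\beta_{q-3}$. Define $N_i=\lceil T\max_{t\le L}\beta(t,i)\rceil$. Then

$$Tw(i)+1\le N_i\le4\big(Tw(i)+1\big),\qquad\sum_iN_i=\tilde O(nR).$$

*Generating walks.* We need $2N_i$ independent walks of length $L$ from each light node $i$. Since $\pi_t(i)P^a(i,v)\le\pi_{t+a}(v)$, the expected number of these walks at $v$ at time $a$ is at most

$$8\big(Tw(i)P^a(i,v)+1\big)\le\mu(v):=8T\max_{t\le2L}\beta(t,v).$$

Because $\mu(v)\ge8$, the actual number is $O(\mu(v)\log n)$ w.h.p. In round $q-2$, request a list of this length for each pair $(a,v)$. The total length is $\tilde O(T+n)$.

Every start node $i$ reads the same lists from the beginning. As in Lemma 6, the walks from one start node may be treated as independent. We do not need independence between different start nodes.

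*The estimator.* Define

$$\Delta_a=PQ_{a-1}-Q_a=(P^a-Q_a)-P(P^{a-1}-Q_{a-1}).$$

Its entries are at most $3\theta^2$ in absolute value. Telescoping gives $P^a-Q_a=\sum_{\tau=0}^{a-1}P^\tau\Delta_{a-\tau}$. Hence, for a walk $X$ from $i$, the variable

$$\Phi(j)=\sum_{\tau=0}^{a-1}\Delta_{a-\tau}(X_\tau,j)$$

has mean $(P^a-Q_a)(i,j)$ and satisfies $|\Phi(j)|\le3L\theta^2$.

Let $Y$ be a second walk from $i$. Independently, draw $J$ from the subprobability vector $Q_a(i,\cdot)$. Terms involving a dead walk or an undefined $J$ count as zero. Set

$$Z=\Phi(Y_a)\,x(Y_a)+\Phi(J)\,x(J).$$

Then $|Z|\le6L\theta^2$, and

$$\mathbb EZ=\sum_j(P^a-Q_a)(i,j)\,(P^a+Q_a)(i,j)\,x(j)=(A_ax)_i-\sum_jQ_a(i,j)^2x(j).$$

Define $(\hat A_ax)_i$ as $\sum_jQ_a(i,j)^2x(j)$ plus the average of $N_i$ independent copies of $Z$.

These copies need $O(L^2\sum_iN_i)=\tilde O(nR)$ entries of the matrices $\Delta_a$, and the choice of entries does not depend on $x$. Both the tables and the walks are known after round $q-2\ge2$. The entries can therefore be obtained as edge sums in round $q-1$.

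*The error.* By Hoeffding's inequality, the error is w.h.p. $O(L\sqrt{\log n})\cdot\theta^2/\sqrt{N_i}$. This gives the first bound. The second follows from

$$\frac{w(i)\,\theta^2}{\sqrt{N_i}}\le\theta^2\sqrt{\frac{w(i)}T}\le\frac{\sqrt6\,\theta^3}{\sqrt T}=\sqrt6\,\max\Big\{\theta^q,\frac{\theta^4}{\sqrt n}\Big\}.\qquad∎$$

### 5.4 Computing the Right-Hand Sides

Let $\Lambda'=4\Lambda/(1-c)^2+4(L+1)$.

**Lemma 8.** *Suppose $R\ge\Lambda'^2$. In $q$ rounds and at cost $\tilde O(nR)$, the coordinator obtains $b^{(q)}$ with $\|\mathbf G(b^{(q)}-b)\|_\infty\le\Lambda'\delta_q$ w.h.p.*

*Proof.* Run an independent copy of Lemma 7 for each $t<L$, all in parallel. Denote the maps of copy $t$ by $\hat A_a^{(t)}$. For $t=L,\dots,0$, the coordinator computes locally

$$\hat d_t=\mathbf 1-\sum_{a=1}^{L-t}c^a\hat A_a^{(t)}\hat d_{t+a}.$$

This is the recursion of Lemma 4 with $\xi_t=\sum_ac^a(A_a-\hat A_a^{(t)})\hat d_{t+a}$.

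We argue by downward induction on $t$. The vectors $\hat d_{t+a}$ are independent of copy $t$, and Lemma 4 bounds their entries by $4$. Lemma 7 then gives, w.h.p.,

$$\|\xi_t\|_\infty\le\frac{4\Lambda\theta}{1-c}\le1,\qquad w(i)|\xi_t(i)|\le\frac{4\Lambda\delta_q}{1-c}.$$

The first bound continues the induction. By the second bound and Lemma 4, $\|\mathbf G(b'-b)\|_\infty\le4\Lambda\delta_q/(1-c)^2$.

In the same rounds, Lemma 3(b) for the node $s$ gives vectors $\tilde\pi_t$ within $\theta^q$ of $\pi_t$. Set $b_t^{(q)}=c^t\tilde\pi_t\circ\hat d_t$. Then $\|\mathbf G(b^{(q)}-b')\|_\infty\le4(L+1)\theta^q$. ∎

### 5.5 Computing SimRanks

**Theorem 3.** *Let $\Lambda'^2\le R\le n$ and $p\le\log n$. Algorithm 1 takes $p$ rounds and has cost $\tilde O(nR)$. W.h.p. its error is at most*

$$\epsilon/2+4\Lambda'\big(R^{-p/2}+R^{-2}n^{-1/2}\big).$$

*It can also be run in $p$ passes with space $\tilde O(nR)$.*

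*Proof.* Let $e_q=\|\mathbf Gb-z^{(q)}\|_\infty$. By (4), $e_0\le1\le\delta_0$. Step 3 gives

$$\mathbf Gb^{(q)}-z^{(q)}=\mathbf E_q\big(\mathbf Gb^{(q)}-z^{(q-1)}\big),$$

and $\mathbf E_q$ is independent of the vector it multiplies. By Lemmas 2 and 8,

$$e_q\le\Lambda'\delta_q+\tfrac\theta2\big(\Lambda'\delta_q+e_{q-1}\big)\le2\Lambda'\delta_q+\tfrac\theta2e_{q-1}.$$

Since $\theta\delta_{q-1}\le\delta_q$, induction gives $e_q\le4\Lambda'\delta_q$. Truncation adds at most $\epsilon/2$.

The algorithm runs polylogarithmically many procedures, each of cost $\tilde O(nR)$. The coordinator also needs only $\tilde O(nR)$ space. It applies approximate inverses through the stored samples, and it evaluates entries of $Q_a$ on demand. Lemma 1 therefore gives the streaming version. ∎

## 6 Matching Lower Bounds

In this section, $u\to v$ means that $v$ is an in-neighbor of $u$, so that a walk can step from $u$ to $v$. Graphs are padded to $n$ nodes with isolated nodes, and only two machines hold edges. We assume $\epsilon\le c/3$.

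First, cost or space $\Omega(n)$ is always necessary. For a sign vector $x$ of length $n-3$, take $s\to z_+$ and $v_j\to z_{x_j}$. Then $S(s,v_j)$ is $c$ or $0$ according to $x_j$, so a correct output determines $x$. After fixing the coins, at least $\frac23\cdot2^{n-3}$ transcripts or final states are needed.

### 6.1 A Lower Bound for $p$ Rounds

**Chasing a vector.** Let $N=kR$. Let $W_0$ be a uniform vector in $\{\pm1\}^N$. Let $W_1,\dots,W_p$ be block-diagonal $N\times N$ matrices, each with $k$ uniform $R\times R$ sign blocks. All these choices are independent. Define

$$x_0=W_0,\qquad x_q=W_qx_{q-1}/\sqrt R.$$

The task is to estimate $x_p$.

Let $\Gamma=(\Gamma_1,\dots,\Gamma_p)$ be a transcript determined by the inputs. Define the histories

$$H_q=(\Gamma_1,\dots,\Gamma_q,W_0,\dots,W_{q-1}),$$

with $H_0$ empty. Call $\Gamma$ *admissible* if each $\Gamma_q$ is a pair $(\alpha_q,\gamma_q)$ such that:

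- (i) given $H_{q-1}$, the pair $(W_q,\alpha_q)$ is independent of $W_{q-1}$;
- (ii) given $(H_{q-1},\alpha_q)$, the matrix $W_q$ is independent of $(W_{q-1},\gamma_q)$.

**Lemma 9.** *The following transcripts of deterministic algorithms are admissible:*

- *the replies in a $p$-round protocol in which one machine holds the $W_q$ with even $q$ and the other holds those with odd $q$;*
- *the memory states after each segment in $p$ passes over the stream $W_p,\dots,W_0$.*

*Proof.* In a protocol, a value of $H_{q-1}$ imposes separate constraints on the inputs of the two machines. These inputs therefore stay independent. Let $\alpha_q$ be the round-$q$ reply of the machine holding $W_q$, and let $\gamma_q$ be the other reply.

In a stream, a value of $H_{q-1}$ imposes a separate constraint on each segment. Thus $(W_p,\dots,W_q)$ stays independent of $(W_{q-1},\dots,W_0)$. Let $\alpha_q$ be the states in pass $q$ up to the end of $W_q$, and let $\gamma_q$ be the remaining states.

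In both cases, given $H_{q-1}$, the input consists of two independent parts. The part containing $W_q$ determines $\alpha_q$. The part containing $W_{q-1}$, together with $\alpha_q$, determines $\gamma_q$. This implies (i) and (ii). ∎

**Theorem 4.** *Let $R\ge10^{10}p^3$. Suppose an admissible transcript takes at most $2^\ell$ values and determines a vector $\hat x$ with $\Pr[\|\hat x-x_p\|_\infty\le1/4]\ge2/3$. Then $\ell=\Omega(NR/p^6)$.*

The proof is in Appendix A.2. Its idea is that the holder of $W_q$ has to speak while the incoming vector is still spread over many directions. A short message says little about the action of $W_q$ on most of them, so the outgoing vector is again spread out.

**Theorem 5.** *A $p$-round protocol for single-source SimRank with success probability $2/3$ has cost $\Omega(\min\{n^2,n\epsilon^{-2/p}\}/p^8)$. A $p$-pass algorithm needs space $\Omega(\min\{n^2,n\epsilon^{-2/p}\}/p^{10})$.*

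*Proof.* Create nodes $(t,i,\sigma)$ for $0\le t\le p$, $i\in[N]$ and $\sigma=\pm1$, together with two nodes $z_+$ and $z_-$. For $t\ge1$ and each $j$ in the block of $i$, add

$$(t,i,\sigma)\to\big(t-1,\ j,\ \sigma W_t(i,j)\big).$$

Add $(0,j,\sigma)\to z_{\sigma W_0(j)}$. Finally, add a separate path of $p+1$ steps from $s$ to $z_+$. There are at most $8pN$ nodes. The holder of $W_t$ stores the steps leaving layer $t$, and the path is stored with $W_0$.

A walk from $(p,i,+)$ reaches $z_+$ or $z_-$ at time $p+1$. The expected sign of its endpoint is $R^{-p/2}x_p(i)$. It can meet the walk from $s$ only at $z_+$, so

$$S\big(s,(p,i,+)\big)=\frac{c^{p+1}}2\big(1+R^{-p/2}x_p(i)\big).$$

Choose

$$R=\Big\lfloor\min\Big\{\frac{c^4\epsilon^{-2/p}}{64},\ \frac n{8p}\Big\}\Big\rfloor.$$

If $R<10^{10}p^3$, the claimed bounds are $O(n)$ and have already been proved. Otherwise, let $N$ be the largest multiple of $R$ that is at most $n/(8p)$. Then $N\ge n/(16p)$.

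A correct answer determines each $x_p(i)$ within $2\epsilon c^{-p-1}R^{p/2}\le1/4$. Fix the coins so that the algorithm succeeds on at least $2/3$ of the inputs. Lemma 9 and Theorem 4 show that the transcript needs $\Omega(NR/p^6)$ bits. Its length is at most twice the cost of the protocol, or $p(p+1)$ times the streaming space. ∎

### 6.2 A Lower Bound for Any Number of Rounds

We use the following consequence of Chakrabarti and Regev [20, Theorem 2.7].

**Fact 1.** *There is a constant $\delta>0$ with the following property. Two parties hold independent uniform vectors $a,b\in\{\pm1\}^D$. Estimating $\langle a,b\rangle$ within $\sqrt D$, with probability at least $1-\delta$, requires $\Omega(D)$ bits of communication.*

**Theorem 6.** *With any number of rounds, a protocol for single-source SimRank with success probability $2/3$ has cost $\Omega(\min\{n^2,n^{3/4}\epsilon^{-1/2}\})$. A $p$-pass algorithm needs space $\Omega(\min\{n^2,n^{3/4}\epsilon^{-1/2}\}/p)$.*

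*Proof.* Let $K\le N$. Alice holds $a_1,\dots,a_K\in\{\pm1\}^N$, and Bob holds $b_1,\dots,b_K\in\{\pm1\}^N$. Below, $i,j$ range over $[K]$, $r$ ranges over $[N]$, and $\sigma,\tau$ range over $\{\pm1\}$. The graph has the steps

$$\begin{aligned}
s&\to u_{i,\sigma,\tau}, & v_{i,\tau}&\to u_{i,+,\tau},\\
u_{i,\sigma,\tau}&\to g_{i,\sigma}, & u_{i,\sigma,\tau}&\to h_{i,\tau},\\
g_{i,\sigma}&\to y_{r,\,\sigma a_i(r)}, & h_{i,\tau}&\to h'_{i,\tau},\\
y_{r,\sigma}&\to z_{j,\,\sigma b_j(r)}, & h'_{i,\tau}&\to z_{i,\tau}.
\end{aligned}$$

It has $1+14K+2N\le17N$ nodes. Bob stores the steps leaving the $y$-nodes, and Alice stores the others.

*Recovering inner products.* Apply (2) with $v=v_{i,\tau}$.

- The term $t=0$ and the terms $t>4$ vanish.
- The terms $t=2,3$ do not depend on $\tau$. The branch through $g_{i,+}$ is the same for both signs. Every $h$-node and $h'$-node has $d=1-c$ and is visited from $s$ with probability $1/(4K)$.
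- The term $t=4$ does not depend on $\tau$. The walk from $s$ is then uniform on the $z$-nodes, and each of them has $d=1$.

The remaining term is $\frac c{4K}\,d(u_{i,+,\tau})$. Writing $\rho_i=\langle a_i,b_i\rangle/N$, we have

$$d(u_{i,+,\tau})=1-\frac c2-\frac c2S(g_{i,+},h_{i,\tau}),\qquad S(g_{i,+},h_{i,\tau})=c^2\,\frac{1+\tau\rho_i}{2K}.$$

Therefore

$$S(s,v_{i,-})-S(s,v_{i,+})=\frac{c^4\rho_i}{8K^2}.$$

Let $\eta=\sqrt{\delta/2}$, $N=\lfloor n/17\rfloor$, and

$$K=\min\Big\{N,\ \Big\lfloor\Big(\frac{\eta c^4}{16\epsilon\sqrt N}\Big)^{1/2}\Big\rfloor\Big\}.$$

If $K=0$, the claimed bound is $O(n)$. Otherwise, a correct answer determines every $\langle a_i,b_i\rangle$ within $16\epsilon K^2N/c^4\le\eta\sqrt N$. Taking medians over a constant number of runs raises the success probability to $1-\delta/2$.

*Combining the estimates.* Let $a,b$ be uniform vectors of length $KN$, divided into $K$ blocks. The parties draw shared random signs $\zeta_i$ and run the protocol on the blocks $\zeta_ia_i$ and $b_i$. They obtain estimates $e_i=\zeta_i\langle a_i,b_i\rangle+\xi_i$ and output

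$$\sum_i\zeta_ie_i=\langle a,b\rangle+\sum_i\zeta_i\xi_i.$$

Since $a$ is uniform, the signs $\zeta_i$ are independent of the input to the protocol, and hence of the errors $\xi_i$. Given success, the last sum has second moment at most $\eta^2KN$. Its absolute value exceeds $\sqrt{KN}$ with probability at most $\eta^2=\delta/2$.

Fact 1 now shows that $\Omega(KN)$ bits are exchanged. Alice can play the coordinator, so this bounds the cost. A $p$-pass algorithm is simulated by exchanging at most $2p$ memory states. ∎

## 7 Summary of the Results

**Upper Bound.** If $p>\log n$, use only $\lfloor\log n\rfloor$ rounds. This changes $B$ by at most a constant factor, because $\epsilon\ge n^{-3}$. Choose

$$R=\big\lceil(16\Lambda')^2\big(\epsilon^{-2/p}+\epsilon^{-1/2}n^{-1/4}\big)\big\rceil.$$

Both $R^{-p/2}$ and $R^{-2}n^{-1/2}$ are at most $\epsilon/(16\Lambda')$. If $R\le n$, Theorem 3 gives error at most $\epsilon$ at cost $\tilde O(nR)$. If $R>n$, collect the adjacency matrix and compute $S_0$, using $\tilde O(n^2)$ communication or space. In both cases the bound is $\tilde O(B(n,\epsilon,p))$.

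**Lower Bound.** For $p\le\log n$, Theorems 5 and 6 give $\tilde\Omega(B(n,\epsilon,p))$ in both models. For $p>\log n$, we have $n\epsilon^{-2/p}=O(n)$, so Theorem 6 and the $\Omega(n)$ bound suffice for protocols. This completes the proof of Theorem 1. ∎

**Scope.** Our protocols use messages of at least $n$ bits, so they are not algorithms for the strongly sublinear MPC regime of [7]. The lower bounds are worst-case over $n$-node directed graphs. They use an adversarial placement of the edges, whereas [7] starts from a random placement. We do not determine the trade-off for random placements or for undirected graphs.

## A Missing Proofs

### A.1 Proof of Lemma 4

Put $\hat S_{L+1}=0$ and $\hat S_t=cP\hat S_{t+1}P^\top+\operatorname{diag}(\hat d_t)$. Unrolling this recursion shows that the diagonal of $\hat S_t$ is $\mathbf 1+\xi_t$.

The matrix $P$ is substochastic. By downward induction, all entries of $\hat S_t$ are therefore at most $2$ in absolute value. Hence $\|\hat d_t\|_\infty\le2+2c\le4$.

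Let $D_t=|\hat S_t-S_t|$ entrywise. Its diagonal is $|\xi_t|$, and off the diagonal it is at most $cPD_{t+1}P^\top$. Thus

$$D_t\pi_t\le cPD_{t+1}\pi_{t+1}+|\xi_t|\circ\pi_t.$$

This gives $\|D_t\pi_t\|_\infty\le c\|D_{t+1}\pi_{t+1}\|_\infty+\delta$, and so $\|D_t\pi_t\|_\infty\le\delta/(1-c)$. As in (4), we have $(\mathbf G(b'-b))_t=c^t(\hat S_t-S_t)\pi_t$, which proves the lemma. ∎

### A.2 Proof of Theorem 4

We need two auxiliary lemmas. Let $\nu$ denote the uniform distribution on a sign cube. Divergences and mutual information use natural logarithms.

**Lemma 10.** *Let $F:\mathbb R^D\to[0,\infty)$ be convex and $\lambda$-Lipschitz. For every distribution $\mu$ on $\{\pm1\}^D$,*

$$\mathbb E_\mu F^2\le4\,\mathbb E_\nu F^2+64\lambda^2\big(\mathrm{KL}(\mu\|\nu)+2\big).$$

*Proof.* Let $\mathsf m$ be a median of $F$ under $\nu$. Talagrand's inequality for convex Lipschitz functions [18] states that, for $t>0$,

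$$\Pr_\nu[F\ge\mathsf m+t]\le2e^{-t^2/(16\lambda^2)}.$$

Let $Y=(F-\mathsf m)_+^2/(32\lambda^2)$. Then $\Pr_\nu[Y\ge y]\le2e^{-2y}$, so $\mathbb E_\nu e^Y\le3$. The variational inequality for the divergence gives

$$\mathbb E_\mu Y\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^Y\le\mathrm{KL}(\mu\|\nu)+2.$$

To finish, use $F^2\le2\mathsf m^2+64\lambda^2Y$ and $\mathsf m^2\le2\,\mathbb E_\nu F^2$. ∎

Let $Z_q=W_p\cdots W_{q+1}/R^{(p-q)/2}$, with $Z_p=I$. Thus $x_p=Z_qx_q$.

**Lemma 11.** *If $R\ge3p$, then*

$$\mathbb E\|x_p\|^2=N,\qquad\operatorname{Var}\|x_p\|^2\le4pN,\qquad\mathbb E\|Z_q^\top x_p\|^2\le5pN.$$

*Proof.* The blocks are independent, so consider one block. Given $x_{q-1}$, the coordinates of $x_q$ are independent and centered. They have variance $\sigma^2=\|x_{q-1}\|^2/R$ and fourth moment at most $3\sigma^4$. Hence $\mathbb E[x_qx_q^\top]=I$ and

$$\mathbb E\|x_p\|^4\le(1+2/R)^pR^2\le R^2+4pR.$$

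Summing over the blocks gives the first two claims.

The vector $x_q$ is independent of $Z_q$, so $\mathbb E\|Z_q^\top x_p\|^2=\mathbb E\operatorname{tr}\big((Z_q^\top Z_q)^2\big)$. In one block, let $A=Z^\top Z$, where $Z$ is a product of $j$ normalized sign matrices. Define

$$f_j=\mathbb E\operatorname{tr}(A^2),\qquad g_j=\mathbb E(\operatorname{tr}A)^2.$$

Then $f_j\le g_j$, $f_0=R$ and $g_0=R^2$.

One more factor replaces $A$ by the matrix with entries $\omega_a^\top A\omega_b/R$, where the $\omega_a$ are independent sign vectors. Given $A$, we have $\mathbb E(\omega_a^\top A\omega_b)^2=\operatorname{tr}(A^2)$ for $a\ne b$. The variable $\omega_a^\top A\omega_a$ has mean $\operatorname{tr}A$ and variance at most $2\operatorname{tr}(A^2)$. Therefore

$$f_{j+1}\le f_j+\frac{f_j+g_j}R\le f_j+\frac{2g_j}R,\qquad g_{j+1}\le g_j+\frac{2f_j}R\le\Big(1+\frac2R\Big)g_j.$$

For $j\le p$, this gives $g_j\le2R^2$ and $f_j\le(1+4j)R\le5pR$. ∎

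We now prove the theorem. Set

$$h=\Big\lfloor\frac R{10^7p^3}\Big\rfloor\ge1000,\qquad\kappa=\frac hR.$$

Assume for a contradiction that $\ell\le\kappa^2NR$.

**Step 1: Extracting a spread-out part.** Put $v_0=x_0$. For $q\ge1$, make the following definitions separately in each block:

- $y_q=W_qv_{q-1}/\sqrt R$;
- $\bar y_q$ is the projection of $y_q$ onto the ball of radius $\sqrt R$;
- $\Pi_q$ is the orthogonal projector onto the span of the top $h$ eigenvectors of $\mathbb E[\bar y_q\bar y_q^\top\mid H_q]$, with ties broken by a fixed rule;
- $v_q=(I-\Pi_q)\bar y_q$ and $u_q=y_q-v_q$.

By induction, $v_q$ is a function of $(H_q,W_q)$. The matrix defining $\Pi_q$ has trace at most $R$, so its remaining eigenvalues are at most $R/h$. In every block, and for every $q\ge0$,

$$\|v_q\|^2\le R,\qquad\mathbb E[v_qv_q^\top\mid H_q]\preceq\kappa^{-1}I.\tag{6}$$

We also have $x_q-v_q=W_q(x_{q-1}-v_{q-1})/\sqrt R+u_q$. For the full vectors, this gives

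$$x_p=v_p+\sum_{q=1}^pZ_qu_q.\tag{7}$$

**Step 2: The discarded parts are small.** Fix $q\ge1$ and a block, and condition on $\mathcal K=(H_{q-1},\alpha_q)$.

The pair $(v_{q-1},\Pi_q)$ is a function of $H_q=(\mathcal K,\gamma_q,W_{q-1})$. By (ii), it is conditionally independent of $W_q$. By (i), conditioning on $\alpha_q$ does not change the law of $v_{q-1}$ given $H_{q-1}$. Hence $\mathbb E[v_{q-1}v_{q-1}^\top\mid\mathcal K]\preceq\kappa^{-1}I$.

Define

$$\phi(y,\Pi)=(\|y\|-\sqrt R)_++\|\Pi y\|.$$

Since $u_q=(y_q-\bar y_q)+\Pi_q\bar y_q$, we have $\|u_q\|\le\phi(y_q,\Pi_q)$. For a fixed $R\times R$ matrix $A$, let

$$F(A)=\Big(\mathbb E\big[\phi(Av_{q-1}/\sqrt R,\ \Pi_q)^2\ \big|\ \mathcal K\big]\Big)^{1/2}.$$

The function $\phi$ is nonnegative, convex and $2$-Lipschitz in $y$. By Minkowski's inequality, $F$ is convex and satisfies

$$|F(A)-F(A')|^2\le\frac4R\,\mathbb E\big[\|(A-A')v_{q-1}\|^2\mid\mathcal K\big]\le\frac4h\|A-A'\|_{\mathrm F}^2.$$

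Next, let $A$ be a uniform sign matrix. Fix a vector $v$ with $\|v\|^2\le R$ and a projector $\Pi$ of rank $h$. The coordinates of $y=Av/\sqrt R$ are independent and centered, with variance $\sigma^2\le1$ and fourth moment at most $3\sigma^4$. Thus

$$\mathbb E\|\Pi y\|^2\le h,\qquad\mathbb E(\|y\|-\sqrt R)_+^2\le\frac{\operatorname{Var}\|y\|^2}R\le2.$$

It follows that $\mathbb E_\nu F^2\le2(h+2)\le6h$.

Let $\mu$ be the law of the chosen block of $W_q$ given $\mathcal K$. Conditional independence and Lemma 10 give, for this block,

$$\mathbb E\big[\|u_q\|^2\mid\mathcal K\big]\le\mathbb E_\mu F^2\le536\,h+\frac{256}h\,\mathrm{KL}(\mu\|\nu).$$

By subadditivity of entropy, the divergences of the $k$ blocks sum to at most the divergence of $W_q$ given $\mathcal K$. The expectation of the latter is

$$I(W_q;\mathcal K)\le I(W_q;\Gamma\mid W_0,\dots,W_{q-1})\le\ell.$$

Summing over the blocks, the full vector $u_q$ satisfies

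$$\mathbb E\|u_q\|^2\le536\,(kh+\ell/h)\le1072\,\kappa N.\tag{8}$$

**Step 3: The output cannot be accurate.** By Lemma 11 and Chebyshev's inequality, $N/2\le\|x_p\|^2\le3N/2$ except with probability $16p/N<1/6$. With probability at least $1/2$, this holds and $\hat x$ is accurate. On that event $\|\hat x\|\le2\sqrt N$. We may therefore replace $\hat x$ by $0$ whenever its norm is larger.

On the same event, $\langle x_p-\hat x,v_p\rangle\le N/4$, because $\|v_p\|^2\le N$. Taking the inner product of (7) with $x_p$ gives

$$\frac N4\le|\langle\hat x,v_p\rangle|+\sum_{q=1}^p|\langle Z_q^\top x_p,u_q\rangle|.$$

The right-hand side thus has expectation at least $N/8$.

We now bound this expectation from above. The vector $\hat x$ is determined by $H_p$. Applying (6) in each block, and Cauchy–Schwarz across blocks, gives

$$\mathbb E|\langle\hat x,v_p\rangle|\le\kappa^{-1/2}\sqrt k\cdot2\sqrt N=\frac{2N}{\sqrt h}<0.07N.$$

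By Cauchy–Schwarz, Lemma 11 and (8),

$$\sum_{q=1}^p\mathbb E|\langle Z_q^\top x_p,u_q\rangle|\le p\sqrt{5pN\cdot1072\,\kappa N}\le74N\sqrt{p^3\kappa}<0.03N.$$

The total is less than $N/8$, a contradiction. Hence $\ell>\kappa^2NR=\Omega(NR/p^6)$. ∎

### A.3 Proof of Theorem 2

Choose

$$R=\big\lceil C\log^3n\,\big(1+m^{-1/4}\epsilon^{-1/2}\big)\big\rceil$$

for a large constant $C$, and let $\theta=R^{-1/2}$. Compute the vectors $\pi_t$ and $w$ directly. Call $i$ heavy if $w(i)>1/R$. Compute the rows $P^a(i,\cdot)$ of all heavy nodes directly, in time $\tilde O(mR)$.

Set $Q_0=I$. Obtain $Q_a$ from $PQ_{a-1}$ by deleting the entries below $1/R$, and store the deleted entries as $\Delta_a$. Each $Q_a$ is substochastic and has at most $R$ nonzero entries per row. The construction therefore takes time $\tilde O(mR)$. Moreover, $\Delta_a=PQ_{a-1}-Q_a$ has entries in $[0,\theta^2]$. The estimator in Case 3 of Lemma 7 uses no other property of the tables.

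Apply that estimator at each light node with $N_i=\lceil mR\,w(i)\rceil+1$, sampling the walks directly. Building and applying the maps $\hat A_a$ takes time $\tilde O(mR)$. The unweighted error is $O(\Lambda\theta^2)$, and the weighted error is

$$O\Big(\frac{\Lambda\theta^3}{\sqrt{mR}}\Big)=O\Big(\frac{\Lambda}{R^2\sqrt m}\Big).$$

Compute the vectors $\hat d_t$ from independent copies, as in Lemma 8. By Lemma 4 and the choice of $R$, w.h.p. $\|\mathbf G(b'-b)\|_\infty\le\epsilon/2$. Finally, compute $\mathbf Gb'$ with $L$ products by $P$ and return its layer $0$. The error is at most $\epsilon$, and the total time is $\tilde O(mR)=\tilde O(m+m^{3/4}\epsilon^{-1/2})$. ∎
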